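\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,makecell}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Dynamics Under the Unhinged Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the unhinged loss, the gradient flow of last-layer features and classifier weights can be solved exactly. The known proof, due to Zhou, Liu, Wang, Zhai, Jiang and Ji, combines the Magnus formula, a matrix power series and an orthogonal decomposition into five eigenspaces. In this paper, we prove their theorem in full without these steps. A weighted sum and a weighted difference of class means and classifier weights obey scalar exponential laws, and the stated formula follows by adding and subtracting. The same reduction gives the convergence rate and the dynamics under weight decay. For normalized features, one telescoping identity replaces the original case analysis and yields exponential convergence with three fewer hypotheses.
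\end{abstract}

\section{Introduction}

Late in the training of a deep classifier, the last-layer features of each class concentrate and line up with the classifier weights. This is part of the Neural Collapse phenomenon of \citet{papyan2020}. It is often studied in the layer-peeled or unconstrained features model \citep{fang2021,mixon2022}, where the features are optimized directly. Even there, the usual losses lead to nonlinear equations.

\citet{zhou2023} observed that a multiclass version of the unhinged loss \citep{vanrooyen2015} makes the flow linear. Their main result, Theorem~2 of that paper, gives the whole trajectory for every initialization and every pair of proportional learning-rate schedules. It is expressed through five subspaces, which \citet[proof of Theorem~2]{mixon2022} had used to diagonalize a linearized square-loss flow with equal rates. With unequal rates, \emph{the flow no longer preserves these subspaces}. \citet{zhou2023} therefore add a commutator computation, the Magnus formula and a summation of the even and odd parts of an exponential series. Weight decay takes a further induction. We are not aware of a later proof of these results.

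A second related line of work solves linear networks exactly. \citet{saxe2014} separate modes by a singular value decomposition and use hyperbolic coordinates within a mode; see \citet{zhao2026} for mode separation with unconstrained features. Sums and differences of the two layers appear in the scalar-output solutions of \citet{xu2024} and \citet[Appendix~H]{nam2025}. We borrow this classical substitution, along with the customary splitting of features into class means and within-class deviations. The saving comes from applying them \emph{before} looking at the five subspaces. We never have to show that those subspaces are eigenspaces, that they are mutually orthogonal, or that they span (see Table~\ref{tab:comparison}).

\begin{table}[t]
\small
\centering
\begin{tabular}{c|c|c|c}
\toprule
Reference & Learning Rates & Linear Algebra & Integration\\
\midrule
\makecell{\citet{mixon2022}\\(linearized square loss)} & \makecell{Equal,\\constant} & \makecell{Self-adjointness,\\five eigenspaces,\\dimension count} & Scalar equations\\
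\midrule
\citet{zhou2023} & \makecell{Proportional,\\time-varying} & \makecell{Pairwise orthogonality,\\five eigenspaces,\\dimension count} & \makecell{Commutator,\\Magnus formula,\\matrix series}\\
\midrule
This paper & \makecell{Proportional,\\time-varying} & \makecell{Class averaging,\\two inner products} & Scalar equations\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs of closed-form dynamics in the unconstrained case.}
\label{tab:comparison}
\end{table}

This paper makes the following contributions:
\begin{itemize}
\item We give a self-contained, two-step proof of the main theorem of \citet{zhou2023}, with the same coefficients. Its convergence corollary is read off from the first step.
\item We obtain the regularized dynamics from the same reduction, for schedules that need not be proportional. Their convergence analysis allows unequal decay coefficients.
\item We give a short proof of the spherical convergence theorem. The boundedness of the features, previously assumed, becomes a conclusion.
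\end{itemize}

\section{The Unhinged Loss}
\label{sec:loss}

There are $C\ge2$ classes with $N$ examples each. The features $h_{n,c}\in\R^p$ are the columns of $H\in\R^{p\times CN}$, grouped by class. The classifier weights $w_c$, called prototypes, are the columns of $W\in\R^{p\times C}$, and $b\in\R^C$ is the bias. For $\gamma>0$, a feature $h$ with label $y$ incurs the loss
\[
-(w_y^\top h+b_y)+\gamma\sum_{j\ne y}(w_j^\top h+b_j).
\]
Its average over the data is $\mathcal L=-\langle WM,H\rangle-\kappa\one_C^\top b$, where
\[
M=\frac{(1+\gamma)(I_C\otimes\one_N^\top)-\gamma\one_C\one_{CN}^\top}{CN},
\qquad
\kappa=\frac{1+\gamma-\gamma C}{C}.
\]
Inner products and norms of matrices are Frobenius. Put
\[
J=\tfrac1{\sqrt N}I_C\otimes\one_N^\top,\quad
P_2=\tfrac1C\one_C\one_C^\top,\quad
P_1=I_C-P_2,\quad
\sigma_1=\tfrac{1+\gamma}{C\sqrt N},\quad
\sigma_2=\tfrac{1+\gamma-\gamma C}{C\sqrt N}.
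\]
The columns of $HJ^\top$ are the class means multiplied by $\sqrt N$. Acting on the right, the orthogonal projection $P_2$ averages over classes, and $P_1$ subtracts that average. Since $\one_C\one_{CN}^\top=C\sqrt N P_2J$, we have
\begin{equation}
\label{eq:factor}
JJ^\top=I_C,\qquad M=KJ,\qquad\text{where }K=\sigma_1P_1+\sigma_2P_2 .
\end{equation}
This is all that we use about $M$.

\section{Main Theoretical Results}

We treat the unconstrained, regularized and spherical constrained cases in turn. In the first two, the learning rates $\eta_1,\eta_2\ge0$ are locally integrable, solutions are absolutely continuous, and $\zeta_j(t)=\int_0^t\eta_j$. We call the rates \emph{proportional} if $\eta_1(t_1)\eta_2(t_2)=\eta_1(t_2)\eta_2(t_1)$ for all $t_1,t_2\ge0$. A subscript $0$ marks an initial value. \textbf{The proofs are in Appendix~\ref{app:proofs}}, and Appendix~\ref{app:clarification} compares each statement with its original.

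\subsection{The Unconstrained Case}

The gradient flow of $\mathcal L$ is
\begin{equation}
\label{eq:flow}
H'=\eta_1WM,\qquad W'=\eta_2HM^\top,\qquad b'=\eta_2\kappa\one_C .
\end{equation}
Write $Z=(H,W)\in\R^{p\times C(N+1)}$. For a sign $\eps=\pm$, let $\Pi_1^\eps,\Pi_2^\eps,\Pi_3$ be the orthogonal projections onto
\begin{align*}
\gE_1^\eps&=\{(H,W):H=\tfrac{\eps}{\sqrt N}W\otimes\one_N^\top,\ W\one_C=0\},\\
\gE_2^\eps&=\{(\tfrac{\eps}{\sqrt N}h\one_{CN}^\top,\ h\one_C^\top):h\in\R^p\},\\
\gE_3&=\{(H,0):H(I_C\otimes\one_N)=0\},
\end{align*}
and write $(H_i^\eps,W_i^\eps)=\Pi_i^\eps Z_0$.

\begin{theorem}[\textbf{Unconstrained Dynamics}; \citealp{zhou2023}, Theorem~2]
\label{thm:main}
Suppose the rates are proportional. Let $\tau=\sqrt{\zeta_1\zeta_2}$, $D=\diag(\zeta_1I_{CN},\zeta_2I_C)$, and
\[
\alpha_i=\frac{\sinh(\sigma_i\tau)}{\tau},\qquad \beta_i=\cosh(\sigma_i\tau),
\]
with $\alpha_i=\sigma_i$ when $\tau=0$. Then the solution of \eqref{eq:flow} is
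\begin{equation}
\label{eq:main}
Z(t)=\sum_{i=1}^2\sum_{\eps=\pm}(\Pi_i^\eps Z_0)\bigl(\eps\alpha_i(t)D(t)+\beta_i(t)I_{C(N+1)}\bigr)+\Pi_3Z_0,
\end{equation}
together with $b(t)=b_0+\kappa\zeta_2(t)\one_C$.
\end{theorem}

\paragraph{Remark} All features of a class have the same velocity, and the prototypes respond only to the class means. Each class is therefore translated rigidly, and it suffices to follow its mean. When the centered means grow fastest, the direction of $Z$ approaches the set $\gE=\{(kW\otimes\one_N^\top,W):k>0,\ W\in\R^{p\times C}\}$ of aligned configurations:

\begin{corollary}[\textbf{Unconstrained Convergence}]
\label{cor:main}
Suppose $\eta_1=s\eta_2$ with $s>0$, $\zeta_1(t)\to\infty$, and $(C-2)\gamma<2$. Set
\begin{gather*}
\delta=\sigma_1-|\sigma_2|=\frac{\min\{\gamma C,\ 2-(C-2)\gamma\}}{C\sqrt N}>0,\\
\overline Z=\Bigl(\tfrac{1+\sqrt s}{2}H_1^++\tfrac{1-\sqrt s}{2}H_1^-,\ \tfrac{1+\sqrt s}{2\sqrt s}W_1^+-\tfrac{1-\sqrt s}{2\sqrt s}W_1^-\Bigr).
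\end{gather*}
Then $\overline Z\in\gE$ and $e^{-\sigma_1\tau}Z=\overline Z+O(e^{-\delta\tau})$ as $t\to\infty$. If $\overline Z\ne0$, then
\[
\left\|\frac{Z}{\|Z\|}-\frac{\overline Z}{\|\overline Z\|}\right\|=O(e^{-\delta\tau}).
\]
If $\gamma\ne\frac1{C-1}$, then $\max_cb_c(t)/\min_cb_c(t)\to1$.
\end{corollary}

\subsection{The Regularized Case}

Adding $\frac{\lambda_1}2\|H\|^2+\frac{\lambda_2}2(\|W\|^2+\|b\|^2)$ to $\mathcal L$, with $\lambda_1,\lambda_2\ge0$, changes the flow to
\begin{equation}
\label{eq:regflow}
H'=\eta_1(WM-\lambda_1H),\quad W'=\eta_2(HM^\top-\lambda_2W),\quad b'=\eta_2(\kappa\one_C-\lambda_2b).
\end{equation}
Let $A(\sigma)=\left(\begin{smallmatrix}-\lambda_1&\sigma\\ \sigma&-\lambda_2\end{smallmatrix}\right)$.

\begin{theorem}[\textbf{Regularized Dynamics}]
\label{thm:reg}
For arbitrary rates, the solution of \eqref{eq:regflow} is
\[
Z=\sum_{i,\eps}\bigl(f_i^\eps H_i^\eps,\ g_i^\eps W_i^\eps\bigr)+e^{-\lambda_1\zeta_1}\Pi_3Z_0,
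\qquad
b=e^{-\lambda_2\zeta_2}\Bigl(b_0+\kappa\one_C\int_0^t\eta_2e^{\lambda_2\zeta_2}\Bigr),
\]
where $y=(f_i^\eps,g_i^\eps)^\top$ solves $y'=\diag(\eta_1,\eta_2)A(\eps\sigma_i)y$ with $y(0)=\one_2$. For proportional rates,
\[
y=\exp\bigl(\diag(\zeta_1,\zeta_2)A(\eps\sigma_i)\bigr)\one_2 .
\]
\end{theorem}

\begin{corollary}[\textbf{Regularized Convergence}]
\label{cor:reg}
Under the hypotheses of Corollary~\ref{cor:main}, there are constants $\rho$, $\omega>0$, $\pi_h^\pm$ and $\pi_w^\pm$, determined by $\lambda_1,\lambda_2,\gamma,s,C,N$, for which the solution of \eqref{eq:regflow} satisfies
\[
e^{-\rho\zeta_2}Z=Z_\pi+O(e^{-\omega\zeta_2}),\qquad
Z_\pi=\sum_\eps(\pi_h^\eps H_1^\eps,\ \pi_w^\eps W_1^\eps).
\]
If $Z_\pi\ne0$, then $Z/\|Z\|=Z_\pi/\|Z_\pi\|+O(e^{-\omega\zeta_2})$. In addition:
\begin{itemize}
\item If $\lambda_1\lambda_2>\sigma_1^2$, then $Z\to0$.
\item If $\lambda_1\lambda_2=\sigma_1^2$, then $Z\to Z_\pi$. For $\lambda_1=\lambda_2$ this limit is $\bigl(H_1^++\frac{1-s}{1+s}H_1^-,\ W_1^+-\frac{1-s}{1+s}W_1^-\bigr)$.
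\item If $\lambda_1\lambda_2<\sigma_1^2$ and $Z_\pi\ne0$, then $\|Z\|\to\infty$.
\end{itemize}
\end{corollary}

\subsection{The Spherical Constrained Case}

Now fix nonzero prototypes with $W\one_C=0$, and evaluate the loss at the normalized features $\hat h=h/\|h\|$. Up to a constant, it equals $-\frac{1+\gamma}{CN}\sum_{n,c}w_c^\top\hat h_{n,c}$. Starting from nonzero features, gradient descent updates each $h=h_{n,c}$ by
\begin{equation}
\label{eq:sphere}
h(t+1)=h(t)+d_t\bigl(I_p-\hat h(t)\hat h(t)^\top\bigr)\hat w_c,
\qquad
d_t=\frac{(1+\gamma)\|w_c\|}{CN}\cdot\frac{\eta(t)}{\|h(t)\|}.
\end{equation}
A hat on a matrix normalizes each column.

\begin{theorem}[\textbf{Spherical Convergence}]
\label{thm:sphere}
Suppose that $\inf_t\eta(t)>0$ and that $\eta(t)/\|h_{n,c}(t)\|$ is non-increasing for all $n,c$. Then each feature satisfies $\|h(t)\|\le\|h(0)\|+d_0$. A feature with $\hat h_{n,c}(0)=-\hat w_c$ never moves. If there is no such feature, then for some $\mu>0$,
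\[
\bigl\|\hat H(t)-\hat W(I_C\otimes\one_N^\top)\bigr\|=O(e^{-\mu t}).
\]
\end{theorem}

\paragraph{Remark} It is well known that normalization makes each step orthogonal to the iterate, so that the norm grows and the effective learning rate falls \citep{wang2017,arora2019,draganov2025}. For batch-normalized least squares, \citet{cai2019} use this to prove bounded norms and convergence for any learning rate of the weights. They obtain a linear rate at a minimizer if the limiting effective rate is below the stability threshold. In the simpler system \eqref{eq:sphere}, we show that this inequality holds for every feature that moves.

\section{Insights}

The proof of Theorem~\ref{thm:sphere} also explains the rescaled learning rate proposed by \citet{zhou2023}, in which the rate of each feature is multiplied by its norm. With a constant base rate, $d_t$ is a constant $d$. The identity \eqref{eq:key} below then says that $\|h(t)-\frac d2\hat w_c\|$ is conserved, so the discrete iterates stay exactly on a sphere centered at $\frac d2\hat w_c$. The proof treats one feature at a time, and shows that a moving feature has limiting norm greater than $d/2$. Hence, for every $d>0$ and every $h(0)$ not parallel to $w_c$,
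\[
\lim_{t\to\infty}h(t)=\Bigl(\tfrac d2+\bigl\|h(0)-\tfrac d2\hat w_c\bigr\|\Bigr)\hat w_c .
\]

\section{Conclusion}

We derived the closed-form dynamics under the unhinged loss by averaging within classes and taking a sum and a difference. The five subspaces were needed only to put the answer in its published form. The same averaging handles weight decay, and a telescoping identity handles normalized features.

\appendix

\section{Clarification for the Statements}
\label{app:clarification}

Numbers preceded by ``their'' refer to \citet{zhou2023}.
\begin{itemize}
\item \textbf{About the main theorem.} Theorem~\ref{thm:main} is their Theorem~2. Their $\boldsymbol C(t)$, $\alpha_i^\eps$ and $\beta_i^\eps$ are our $D(t)$, $\eps\alpha_i$ and $\beta_i$. They also compute the projections \eqref{eq:proj} in a separate appendix; we prove these formulas afresh.
\item \textbf{About the corollaries.} Corollary~\ref{cor:main} is their Corollary~3, and Corollary~\ref{cor:reg} with $\lambda_1=\lambda_2$ is their Corollary~5. The conditions $\overline Z\ne0$ and $Z_\pi\ne0$ are implicit there, since both matrices are divided by their norms.
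\item \textbf{About weight decay.} Theorem~\ref{thm:reg} with proportional rates is their Theorem~4. Their bias integral is printed with the factor $\zeta_2$ where the equation for $b$ requires $\eta_2$.
\item \textbf{About the spherical case.} Theorem~\ref{thm:sphere} implies their Theorem~7. That theorem also assumes an upper bound on $\eta(0)$, that $\eta(t+1)/\eta(t)\to1$, and, for the exponential rate, that $\|H(t)\|$ stays bounded.
\end{itemize}
We do not revisit their lemma on global minimizers or their prototype-anchored and NTK-invariant cases.

\section{Proofs for Theorems and Corollaries}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The formula for $b$ is immediate.

\medskip\noindent\textbf{Solving the flow.}
Let $G=HJ^\top$ and $R=H-GJ$. By \eqref{eq:factor} and \eqref{eq:flow},
\[
G'=\eta_1WK,\qquad W'=\eta_2GK,\qquad R'=0 .
\]
If neither rate is identically zero, then $\eta_1=s\eta_2$ with $s>0$, so $\tau=\sqrt s\,\zeta_2=\zeta_1/\sqrt s$. The matrices $U^\pm=\frac12(W\pm G/\sqrt s)$ satisfy $(U^\pm)'=\pm\tau'U^\pm K$. As $KP_i=\sigma_iP_i$, every entry of $U^\pm P_i$ solves $x'=\pm\sigma_i\tau'x$. Thus
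\begin{equation}
\label{eq:modes}
U^\pm P_i=e^{\pm\sigma_i\tau}\,U_0^\pm P_i .
\end{equation}
Subtracting and adding these two equations gives
\begin{equation}
\label{eq:solution}
GP_i=(\beta_iG_0+\alpha_i\zeta_1W_0)P_i,\qquad
WP_i=(\beta_iW_0+\alpha_i\zeta_2G_0)P_i .
\end{equation}
If a rate is identically zero, then one of $G,W$ is constant, and integrating the equation for the other gives \eqref{eq:solution} with $\alpha_i=\sigma_i$ and $\beta_i=1$.

\medskip\noindent\textbf{Matching the statement.}
By definition, $\gE_i^\eps=\{(\eps YJ,Y):Y=YP_i\}$ and $\gE_3=\{(V,0):VJ^\top=0\}$. We claim that
\begin{equation}
\label{eq:proj}
\Pi_i^\eps Z_0=(\eps X_i^\eps J,\ X_i^\eps)\ \text{ with }\ X_i^\eps=\tfrac12(W_0+\eps G_0)P_i,
\qquad
\Pi_3Z_0=(R_0,0).
\end{equation}
Each proposed point lies in its subspace. Its difference from $Z_0$ is orthogonal to that subspace, because for $Y$ and $V$ as above,
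\begin{align*}
\bigl\langle Z_0-(\eps X_i^\eps J,X_i^\eps),\ (\eps YJ,Y)\bigr\rangle&=\langle W_0+\eps G_0-2X_i^\eps,\ Y\rangle=0,\\
\bigl\langle Z_0-(R_0,0),\ (V,0)\bigr\rangle&=\langle G_0,\ VJ^\top\rangle=0 .
\end{align*}
This proves \eqref{eq:proj}. Now $X_i^++X_i^-=W_0P_i$ and $X_i^+-X_i^-=G_0P_i$. So, by \eqref{eq:solution}, the two terms of \eqref{eq:main} with index $i$ add up to $(GP_iJ,WP_i)$. Since $P_1+P_2=I_C$, the right side of \eqref{eq:main} is $(GJ+R_0,W)=Z$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}

\begin{proof}
Equation \eqref{eq:modes} says that
\[
Z=(R_0,0)+\sum_{i,\eps}e^{\eps\sigma_i\tau}\bigl(\eps\sqrt s\,U_0^\eps P_iJ,\ U_0^\eps P_i\bigr).
\]
The coefficient with $(i,\eps)=(1,+)$ lies in $\gE$. It equals $\overline Z$, since \eqref{eq:proj} gives $H_1^\eps=\eps W_1^\eps J$ and $2U_0^+P_1=W_1^++W_1^-+(W_1^+-W_1^-)/\sqrt s$. The other exponents $0,-\sigma_1,\pm\sigma_2$ are at most $|\sigma_2|=\sigma_1-\delta$, which proves the expansion. The estimate for the direction follows from the triangle inequality in the form
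\begin{equation}
\label{eq:normalize}
\left\|\frac{x}{\|x\|}-\frac{z}{\|z\|}\right\|\le\frac{2\|x-z\|}{\|z\|}.
\end{equation}
Finally, $b_c/\zeta_2\to\kappa$ for every $c$, and $\kappa\ne0$ when $\gamma\ne\frac1{C-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reg}}

\begin{proof}
With $G$ and $R$ as before, \eqref{eq:regflow} becomes $R'=-\lambda_1\eta_1R$ and
\[
(GP_i)'=\eta_1(\sigma_iWP_i-\lambda_1GP_i),\qquad
(WP_i)'=\eta_2(\sigma_iGP_i-\lambda_2WP_i).
\]
By the definition of $f_i^\eps$ and $g_i^\eps$, each pair $(\eps f_i^\eps X_i^\eps,\ g_i^\eps X_i^\eps)$ solves this linear system. The sum over $\eps$ starts at $(G_0P_i,W_0P_i)$, so by uniqueness it equals $(GP_i,WP_i)$. The formula for $Z$ now follows from $H=GJ+R$ and \eqref{eq:proj}. The formula for $b$ follows from $(e^{\lambda_2\zeta_2}b)'=\kappa\eta_2e^{\lambda_2\zeta_2}\one_C$. For proportional rates, $\diag(\eta_1,\eta_2)A(\eps\sigma_i)$ is a scalar function times a constant matrix, so the stated exponential solves the equation for $y$.
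\end{proof}

\subsection{Proof of Corollary \ref{cor:reg}}

\begin{proof}
Here $(f_i^\eps,g_i^\eps)^\top=e^{\zeta_2S(\eps\sigma_i)}\one_2$ with $S(\sigma)=\diag(s,1)A(\sigma)$. The eigenvalues of $S(\sigma)$ are
\[
\rho_\pm(\sigma)=\tfrac12\Bigl(-s\lambda_1-\lambda_2\pm\sqrt{(s\lambda_1-\lambda_2)^2+4s\sigma^2}\Bigr).
\]
They are distinct if $\sigma\ne0$, and $S(0)$ is diagonal. So $Z$ is a sum of exponentials in $\zeta_2$, with exponents $\rho_\pm(\sigma_1)$, $\rho_\pm(\sigma_2)$ and $-s\lambda_1$. The function $\rho_+$ increases strictly with $|\sigma|$, while $\rho_-(\sigma)$ and $-s\lambda_1$ are at most $\rho_+(0)$. The expansion therefore holds with
\[
\rho=\rho_+(\sigma_1),\qquad \omega=\rho_+(\sigma_1)-\rho_+(\sigma_2)>0,
\]
and with $(\pi_h^\eps,\pi_w^\eps)^\top$ the $\rho$-component of $\one_2$ in an eigenbasis of $S(\eps\sigma_1)$. Inequality \eqref{eq:normalize} gives the estimate for the direction.

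Since $\rho\,\rho_-(\sigma_1)=s(\lambda_1\lambda_2-\sigma_1^2)$ and $\rho_-(\sigma_1)<0$, the sign of $\rho$ is that of $\sigma_1^2-\lambda_1\lambda_2$. This gives the three cases. If $\lambda_1=\lambda_2=\sigma_1$, the kernel of $S(\eps\sigma_1)$ is spanned by $(1,\eps)^\top$, and $f_1^\eps+\eps sg_1^\eps$ is constant in time. Hence $\pi_h^\eps=\eps\pi_w^\eps=(1+\eps s)/(1+s)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sphere}}

\begin{proof}
Fix a feature $h=h_{n,c}$. Write $h(t)=u_t\hat w_c+v_t$ with $v_t\perp w_c$, and let $r_t=\|h(t)\|$. The two components of \eqref{eq:sphere} are
\begin{equation}
\label{eq:uv}
u_{t+1}-u_t=\frac{d_t\|v_t\|^2}{r_t^2},\qquad
v_{t+1}=m_tv_t,\quad\text{where }m_t=1-\frac{d_tu_t}{r_t^2}.
\end{equation}
The step is orthogonal to $h(t)$ and has length $d_t\|v_t\|/r_t$. Therefore
\begin{equation}
\label{eq:key}
r_{t+1}^2-r_t^2=d_t(u_{t+1}-u_t).
\end{equation}
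If $v_0=0$, the feature never moves, so assume $v_0\ne0$.

The sequences $u_t$ and $r_t$ are non-decreasing, and $d_t$ is non-increasing. Summing \eqref{eq:key} gives
\[
r_t^2-r_0^2\le d_0(u_t-u_0)\le d_0(r_t+r_0),
\]
that is, $r_t\le r_0+d_0$. So $u_t,r_t,d_t$ have finite limits $u,r,d$, and $d>0$ because $\inf_t\eta(t)>0$. The first equation of \eqref{eq:uv} now forces $v_t\to0$, whence $|u|=r$.

Since $v_0\ne0$ and $v_t\to0$, there is a $k$ with $|m_k|<1$, that is, $0<d_ku_k<2r_k^2$. In particular $u_k>0$, so $u=r$. Summing \eqref{eq:key} over $t\ge k$ gives $r^2-r_k^2\ge d(r-u_k)$. Hence
\[
dr\le r^2-r_k^2+d_ku_k<r^2+r_k^2\le2r^2 .
\]
Thus $m_t\to1-d/r\in(-1,1)$, and $v_t$ decays exponentially. For $t\ge k$ we have $0<u_t\le r_t$, so
\[
\|\hat h(t)-\hat w_c\|^2=2\Bigl(1-\frac{u_t}{r_t}\Bigr)\le2\Bigl(1-\frac{u_t^2}{r_t^2}\Bigr)\le\frac{2\|v_t\|^2}{r_0^2}.
\]
Taking the slowest rate among the finitely many features completes the proof.
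\end{proof}

\end{document}
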